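# Relative-Error Planning in Reinforcement Learning with Linear Function Approximation: Minimax Rates for Exponentially Rare Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

When the best policy for a task succeeds with probability $V_1^\star$ exponentially small in the horizon $H$, the natural aim is a policy that comes within a factor $1-\epsilon$ of it. Existing guarantees for reinforcement learning with function approximation pay at least $1/V_1^\star$ samples for this. We show that the ability to reset to previously seen states removes this cost whenever the optimal value function has one-step relative variance at most $\nu$. In $d$-dimensional linear MDPs, our algorithm makes $\widetilde O(\nu d^2H^3/\epsilon^2+\nu d^3H^9)$ simulator calls, and we prove that $\Omega(\nu d^2H^3/\epsilon^2)$ are necessary. Without resets, $\Omega((1+\nu)^{H-1})$ episodes are necessary. A polynomial bound also holds when only the action-value functions of policies are linear. Our approach combines directional Catoni estimation with a procedure that discovers the scale of the value function, and with a covering argument whose cost does not depend on that scale.

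## 1 Introduction

How much simulation does it take to learn a task that almost never succeeds? Most guarantees in reinforcement learning (RL) bound the *additive* suboptimality of the learned policy. Suppose, however, that an agent must pass $H$ consecutive hazards, each of which ends the episode with constant probability. Every policy then has value $e^{-\Omega(H)}$, so every policy is additively near-optimal, although one may succeed a million times more often than another. The meaningful requirement is a *relative* one:
$$V_1^{\pi}\ \ge\ (1-\epsilon)\,V_1^\star .$$

First-order regret bounds give a partial answer. The regret bound of Wagenmaker et al. (2022) for linear MDPs yields such a policy after $\mathrm{poly}(d,H)/(\epsilon^2V_1^\star)$ episodes. In the example above, this is still exponential in $H$. Yet no single hazard is hard to study, and a simulator that can be reset lets the learner study them one at a time.

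**Rare Goals Beyond Tabular Prediction.** Cheng and Weare (2024) made this intuition precise for evaluating a finite Markov chain. With start states spread over the whole state space, and with local conditions on the transitions, temporal difference learning has polynomial relative asymptotic variance. Their work leaves open whether such a gain is possible for *control*, with *finitely many samples*, in a state space *too large to enumerate*.

The obstacle is circular. A regression must be accurate relative to the value of each state, so its samples must be weighted by those values. But the values are unknown, they span exponentially many scales, and they depend on a policy that has not yet been learned.

**Contributions and Techniques.** We resolve this question for finite-horizon problems with linear function approximation. To express that rarity accumulates gradually, we assume that the variance of $V^\star_{h+1}(s')$ given $(s,a)$ is at most $\nu V_h^\star(s)^2$. This permits $V_1^\star=(1+\nu)^{-H}$.

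**Theorem (Informal).** *In a linear MDP with resets, the minimax number of simulator calls needed to find a policy with $V_1^\pi\ge(1-\epsilon)V_1^\star$ is $\widetilde\Theta(\nu d^2H^3/\epsilon^2)$, up to an additive term $\widetilde O(\nu d^3H^9)$. If we assume only that every $Q^\pi$ is linear, polynomially many calls still suffice.*

To our knowledge, these are the first relative-error guarantees for maximizing a success probability with linear function approximation that remain polynomial when $V_1^\star$ is exponentially small.

Our starting point is an idea of Wagenmaker et al. (2022). Dividing a regression target by a very small scale keeps its second moment bounded but makes its range enormous. They therefore replace weighted least squares by one Catoni estimate per direction, and summarize these estimates by a linear function. The smallest scale then enters only through its logarithm, which is what an exponentially rare goal requires.

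Two further steps are needed. First, the scales have to be found. We weight each new sample by the learner's *current uncertainty* at that state, which we show is a valid scale whenever the state is not yet understood. Second, even the logarithm of the smallest scale is of order $H$ here, so the minimax rate requires removing it.

**Proposition (Scale-Free Catoni Backup, Informal).** *Given crude relative estimates on a set of states, $\widetilde O((\nu+\epsilon^2)d^2H^2/\epsilon^2)$ transitions suffice to perform a Bellman backup on those states with added relative error $\epsilon/(2H)$. This holds simultaneously for all greedy linear value functions that are accurate on the sampled next states, however they behave elsewhere.*

## 2 Related Work

**First-Order Bounds in RL.** Zanette and Brunskill (2019) gave problem-dependent regret bounds for tabular MDPs. Wagenmaker et al. (2022) gave first-order bounds for the linear MDPs of Jin et al. (2020), and Huang et al. (2023) sharpened the dependence on $d$ and $H$. These algorithms do not use resets. Proposition 3 shows that their $1/V_1^\star$ cost is then unavoidable, even under our variance condition.

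**Planning with Resets.** Yin et al. (2022) and Weisz et al. (2022) gave efficient planners under $Q^\pi$-realizability, and Mhammedi et al. (2024) studied more general function classes. Their guarantees are additive, so relative error $\epsilon$ costs a factor of at least $(\epsilon V_1^\star)^{-2}$. From Yin et al. we borrow the growing core set, the restarts, and the comparison with a virtual policy.

**Rare Events and Value-Guided Sampling.** Learning a value function to guide simulation is a classical idea (Kollman et al., 1999; Heng et al., 2020). Our guided rollout is a standard estimator going back to Rosenbluth and Rosenbluth (1955). The closest statistical result that we know of is that of Cheng and Weare (2024). They also treat exponentially long passage times, which we do not.

For language models, Rohatgi et al. (2025) show how to sample efficiently when a multiplicatively accurate value function is *given*. Their action-level coverage coefficient is an almost-sure analogue of our variance condition. Foster et al. (2025) use multi-turn exploration to replace sequence-level coverage by token-level coverage in KL-regularized learning with softmax-linear policies.

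**Robust Estimation and Experimental Design.** Our scalar estimator is a bounded-influence version of that of Catoni (2012). Camilleri et al. (2021) combined optimal design, directional Catoni estimates and a min–max linear fit for bandits. Our uniformity argument also uses sample compression (Littlestone and Warmuth, 1986) and barycentric spanners (Awerbuch and Kleinberg, 2008).

## 3 Preliminaries

**Notation.** We write $\|x\|_M^2=x^\top Mx$, and $M^\dagger$ for the pseudoinverse. Throughout, $\epsilon,\delta\in(0,1)$. The notation $\widetilde O$ hides polylogarithmic factors in $d,H,1+\nu,B,1/\epsilon$ and $1/\delta$, where $B$ is defined below. It never hides $\log(1/V_1^\star)$.

### 3.1 Markov Decision Processes with Resets

An MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$, unknown kernels $P_1,\dots,P_H$, an initial state $s_1$, and a known goal set $G\subseteq\mathcal S$. The value of a policy is its probability of ending in $G$:
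$$V^\pi_{H+1}=\mathbf 1_G,\qquad Q_h^\pi=P_hV^\pi_{h+1},\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).$$
Here $P_hf(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}f(s')$. Optimal values carry a star, and $V_1^\pi:=V_1^\pi(s_1)$. Our algorithms return deterministic Markov policies. Our lower bounds also allow randomized Markov policies.

A *simulator call* $(h,s,a)$ returns a fresh draw from $P_h(\cdot|s,a)$. It is permitted if $(h,s)=(1,s_1)$, or if an earlier call at layer $h-1$ returned $s$.

**Assumption 1 (Relative Variance).** For a known $\nu\ge 1/H$ and all $h,s,a$,
$$\operatorname{Var}_{s'\sim P_h(\cdot|s,a)}\big[V^\star_{h+1}(s')\big]\le\nu\,V_h^\star(s)^2 .$$

The condition concerns only the optimal value function. It holds with $\nu=1/p$, for example, if all nonzero transition probabilities are at least $p$.

Put $\kappa=1+\nu$, so that $P_h[(V_{h+1}^\star)^2](s,a)\le\kappa V_h^\star(s)^2$. Iterating along an optimal policy and using $\mathbf 1_G^2=\mathbf 1_G$ gives $V_h^\star(s)\le\kappa^HV_h^\star(s)^2$. Hence
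$$V_h^\star(s)\in\{0\}\cup[v_{\min},1],\qquad v_{\min}:=\kappa^{-H}.\tag{3.1}$$
In particular, requiring $\nu\ge1/H$ loses nothing in the rare regime: with a smaller $\nu$, every nonzero optimal value would exceed $1/e$.

### 3.2 Linear Function Approximation

The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$.

**Definition 3.1 ($Q^\pi$-Realizability).** For every deterministic $\pi$ and every $h$, we have $Q_h^\pi=\langle\phi,\theta_h^\pi\rangle$ with $\|\theta^\pi_h\|_2\le B$, for a known $B\ge1$.

**Definition 3.2 (Linear MDP).** We have $P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for unknown signed measures with $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$.

In a linear MDP, every bounded $f$ satisfies $P_hf=\langle\phi,\theta_f\rangle$ for some $\theta_f$. Definition 3.1 then holds with $B=\sqrt d$.

### 3.3 Catoni Estimation

Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. For $\tau,D>0$, define $\mathsf{cat}_{\tau,D}(X_1,\dots,X_n)$ to be the smallest root $z$ of
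$$\sum_{i=1}^n\psi\big(\alpha(X_i-z)\big)=0,\qquad\alpha=\tau^{-1}\sqrt{D/n}.$$

**Lemma 3.3.** *Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and variance at most $\tau^2$, and let $n\ge36D$. With probability at least $1-2e^{-D}$, the following holds for all $\eta\ge0$. Every sequence $X'$ with $|X_i'-X_i|\le\eta$ at all but at most $D$ indices satisfies*
$$|\mathsf{cat}_{\tau,D}(X')-\mu|\le6\tau\sqrt{D/n}+\eta .$$

## 4 Relative-Error Planning in Linear MDPs

Our algorithm, RECAP, calls a subroutine, SCOUT, to find the scale of the value function at the states it meets.

**Summary of Key Parameters.** Given an accuracy $\xi\le1/(8H)$, SCOUT uses
$$\lambda=\frac{\xi^2}{4B^2},\qquad N=\Big\lceil d\Big(10\log\frac1{\lambda v_{\min}^2}+15\Big)\Big\rceil,\qquad m=\lceil4\kappa H\rceil,$$
$$D_0=\log\frac{2H^2N^2}{\delta},\qquad M=\Big\lceil\frac{1296ND_0}{\xi^2}\Big\rceil .$$
For a sufficiently large universal constant $c$, RECAP uses
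$$\gamma=\min\{1,\sqrt\nu\},\qquad\tau=\sqrt{2d}\,(3\sqrt\nu+\epsilon),$$
$$D=\Big\lceil cd\log\frac{2\kappa dH}{\epsilon\delta}\Big\rceil,\qquad n=\Big\lceil\frac{10^6dD(\nu+\epsilon^2)H^2}{\epsilon^2}\Big\rceil .$$

**Finding the Scale.** For each $h\le H$, SCOUT keeps a list $\mathcal C_h$ of triples $(s,a,\sigma)$, initially empty, and a vector $\widehat\theta_h$, initially zero. Define
$$\Lambda_h=\lambda I+\sum_{(s,a,\sigma)\in\mathcal C_h}\frac{\phi(s,a)\phi(s,a)^\top}{\sigma^2},$$
$$\widehat V_h(s)=\max_a\langle\phi(s,a),\widehat\theta_h\rangle,\qquad b_h(s)=\max_a\|\phi(s,a)\|_{\Lambda_h^{-1}},$$
and let $\widehat\pi_h$ be greedy for $\widehat\theta_h$. We classify states at layer $h$, and define a *guide* $U_h$, as follows.

- A state is *certified* if $b_h(s)\le\widehat V_h(s)$. Then $U_h(s)=\widehat V_h(s)$.
- It is *null* if $\widehat V_h(s)<b_h(s)<v_{\min}/2$. Then $U_h(s)=0$.
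- Otherwise it is *open*.

No state at layer $H+1$ is open, and $U_{H+1}=\mathbf 1_G$.

> **Algorithm 1: SCOUT**
>
> **Rollout**$(h,s,a)$:
> 1. Draw $s^1,\dots,s^m$ from $P_h(\cdot|s,a)$, and let $\bar U=\frac1m\sum_jU_{h+1}(s^j)$.
> 2. If $h=H$ or $\bar U=0$, return $\bar U$.
> 3. Choose $j$ with probability $U_{h+1}(s^j)/(m\bar U)$.
> 4. Return $\frac{\bar U}{U_{h+1}(s^j)}\cdot$ Rollout$(h+1,s^j,\widehat\pi_{h+1}(s^j))$.
>
> **Insert**$(h,s)$, for an open state: add $(s,a,2b_h(s))$ to $\mathcal C_h$, where $a$ attains the maximum in $b_h(s)$. Then run Refit.
>
> **Refit:** for $h=H,\dots,1$:
> 1. For each $(s,a,\sigma)\in\mathcal C_h$, run a *batch* of $M$ rollouts from $(h,s,a)$, with returns $Y_1,\dots,Y_M$. Set $y=\mathsf{cat}_{3,D_0}(Y_1/\sigma,\dots,Y_M/\sigma)$.
> 2. Set $\widehat\theta_h=\Lambda_h^{-1}\sum_{\mathcal C_h}y\,\phi(s,a)/\sigma$.
>
> If a simulator call during Refit returns an open state, abandon this Refit and Insert that state.

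**The Robust Backup.** Consider a finite set $S$ of states, scales $\sigma(s)\ge0$, and a reference vector $\bar\theta$. Let
$$\mathcal X=\{\phi(s,a)/\sigma(s):s\in S,\ \sigma(s)>0,\ a\in\mathcal A\}.$$
A *design* is a distribution on these pairs whose second-moment matrix $\Sigma=\mathbb E[xx^\top]$ has range $\operatorname{span}\mathcal X$ and satisfies $x^\top\Sigma^\dagger x\le2d$ for all $x\in\mathcal X$. One exists, even with $d$ in place of $2d$ (Kiefer and Wolfowitz, 1960), and one can be computed in polynomial time (Todd, 2016).

Given draws $(s_i,a_i)_{i\le n}$ from the design, put $\sigma_i=\sigma(s_i)$ and $x_i=\phi(s_i,a_i)/\sigma_i$. For targets $y_1,\dots,y_n$, define
$$\begin{aligned}
C(x)&=\mathsf{cat}_{\tau,D}\Big(\big(x^\top\Sigma^\dagger x_i\,(y_i/\sigma_i-\langle x_i,\bar\theta\rangle)\big)_{i\le n}\Big),\\
\mathsf{Backup}(y)&=\bar\theta+\operatorname*{arg\,min}_{u\in\mathbb R^d}\ \max_{x\in\mathcal X}|\langle x,u\rangle-C(x)| .
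\end{aligned}\tag{4.1}$$

> **Algorithm 2: Relative-Error Catoni Planning (RECAP)**
>
> Initialize SCOUT with $\xi=\gamma/(8H)$, and let $S_1=\{s_1\}$.
>
> **Forward pass.** For $h=1,\dots,H$:
> 1. While $S_h$ contains an open state, Insert it.
> 2. Record $\bar\theta_h=\widehat\theta_h$, and $\sigma_h(s)=2U_h(s)$ for $s\in S_h$.
> 3. Draw $n$ independent pairs from a design for $(S_h,\sigma_h)$, and call the simulator on each. Let $S_{h+1}=\{s_1',\dots,s_n'\}$ be the results.
>
> **Backward pass.** For $h=H,\dots,1$, using the draws made at layer $h$:
> 1. If $h=H$, let $y_i=\mathbf 1_G(s_i')$. Otherwise let $y_i=\mathbf 1\{\sigma_{h+1}(s_i')>0\}\max_a\langle\phi(s_i',a),w_{h+1}\rangle$.
> 2. Set $w_h=\mathsf{Backup}(y)$.
>
> If no state of $S_h$ has positive scale, take $S_{h+1}=\emptyset$ and $w_h=0$.
>
> **Return** the policy that is greedy for $w_1,\dots,w_H$.

### 4.1 Formal Sample Complexity Guarantee

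**Theorem 1 (Main Upper Bound).** *In a linear MDP satisfying Assumption 1, RECAP makes*
$$\widetilde O\Big(\frac{\nu d^2H^3}{\epsilon^2}+\nu d^3H^9\Big)$$
*simulator calls. With probability at least $1-3\delta$, its output satisfies $V_1^\pi\ge(1-\epsilon)V_1^\star$.*

The bound is independent of $|\mathcal S|$ and $|\mathcal A|$. Because $\mathcal X$ is finite, the fit in (4.1) is a linear program with $d+1$ variables and at most $2n|\mathcal A|$ constraints. The remaining computation is polynomial in $d$, $|\mathcal A|$ and the number of calls.

**Theorem 2 (Lower Bound).** *Let $d\ge4$, $\nu\ge1/H$ and $\epsilon\le1/80$. Suppose an algorithm returns $\pi$ with $V_1^\pi\ge(1-\epsilon)V_1^\star$ with probability at least $9/10$ on every $d$-dimensional linear MDP satisfying Assumption 1. Then its worst-case number of calls is at least $10^{-4}\nu(d-2)^2H^3/\epsilon^2$. This holds even if it may query arbitrary states.*

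RECAP is thus minimax optimal up to logarithms once $\epsilon\lesssim1/(\sqrt dH^3)$.

**Comparison to First-Order Bounds.** The improvement over the $1/V_1^\star$ rate requires resets.

**Proposition 3.** *Suppose the learner can only run whole episodes from $s_1$. For $d=4$ and any $\epsilon<1/2$, the guarantee in Theorem 2 requires at least $\frac45(1+\nu)^{H-1}$ episodes.*

**Extension to Risk-Seeking Control.** Take a linear MDP with known rewards $r\in[0,1]$ and objective $\beta^{-1}\log\mathbb E_\pi e^{\beta\sum_hr(s_h,a_h)}$, where $\beta>0$. Worst-case online bounds for this objective are exponential in $\beta H$ (Fei et al., 2020). Suppose that the optimal risk-adjusted values of any two possible successors of a pair $(s,a)$ differ by at most $\Delta$.

Kill the process at each step with probability $1-g$, where $g=e^{\beta(r-1)}$, and let the goal be survival. This is a linear MDP with features $(g\phi,1-g)$. Its value is $e^{-\beta H}\mathbb E_\pi e^{\beta\sum_hr}$, and its optimal values satisfy
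$$gP_h[(V^\star_{h+1})^2]\le e^{\beta\Delta}g\,(P_hV^\star_{h+1})^2\le e^{\beta(1+\Delta)}(gP_hV^\star_{h+1})^2.$$
Assumption 1 therefore holds with $\nu=\max\{e^{\beta(1+\Delta)}-1,1/H\}$. For $\beta\epsilon\le1$, Theorem 1 with relative error $\beta\epsilon/2$ gives additive error $\epsilon$ in the original objective, at a cost polynomial in $H$.

### 4.2 Beyond Linear Transitions

SCOUT never uses linearity of the transitions, and it can serve as a planner by itself. Set $\xi=\epsilon/(8H)$ and $T=\lceil36\epsilon^{-2}\log((HN+1)/\delta)\rceil$, and repeat the following.

1. While $s_1$ is open, Insert it.
2. Run $T$ rollouts from $(1,s_1,\widehat\pi_1(s_1))$.
3. If an open state is drawn, Insert it and return to step 1. Otherwise output $\widehat\pi$.

**Theorem 4.** *Under Assumption 1 and $Q^\pi$-realizability, this procedure makes $\widetilde O(\nu d^3H^9/\epsilon^2)$ calls. With probability at least $1-2\delta$, we have $V_1^{\widehat\pi}\ge(1-\epsilon)V_1^\star$.*

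## 5 Scale-Free Catoni Estimation of Bellman Backups

We measure parameter errors in the seminorms
$$\|u\|_{h,s}=\frac{\max_a|\langle\phi(s,a),u\rangle|}{V_h^\star(s)},\qquad\|u\|_{h,S}=\max_{s\in S}\|u\|_{h,s}.$$
By convention, they vanish when $V_h^\star(s)=0$ and when $S=\emptyset$, respectively.

**Definition 5.1 (Calibration).** A triple $(S,\sigma,\bar\theta)$ is *calibrated* at layer $h$ if $V_h^\star\le\sigma\le3V_h^\star$ on $S$ and $\|\bar\theta-\theta_h^\star\|_{h,S}\le\gamma$.

For a fixed $h<H$, write $V_w(s)=\mathbf 1\{V^\star_{h+1}(s)>0\}\max_a\langle\phi(s,a),w\rangle$.

**Proposition 5 (Scale-Free Catoni Backup).** *Consider a linear MDP satisfying Assumption 1. Fix $h<H$, a calibrated triple with $\mathcal X\neq\emptyset$, and $e_0\in[0,\epsilon/2]$. Draw $n$ independent transitions from a design, with next states $S'=\{s_1',\dots,s_n'\}$.*

*With probability at least $1-2\delta/H$, the following holds for every $w\in\mathbb R^d$ and every deterministic $\pi$ such that $\pi_{h+1}$ is greedy for $w$. If*
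$$\|w-\theta^\star_{h+1}\|_{h+1,S'}\le e_0\quad\text{and}\quad\|w-\theta^\pi_{h+1}\|_{h+1,S'}\le e_0,$$
*then $w'=\mathsf{Backup}(V_w(s_1'),\dots,V_w(s_n'))$ satisfies*
$$\|w'-\theta_h^\star\|_{h,S}\le e_0+\frac\epsilon{2H}\quad\text{and}\quad\|w'-\theta_h^\pi\|_{h,S}\le e_0+\frac\epsilon{2H}.$$
*For $h=H$, the same conclusion holds with targets $\mathbf 1_G(s_i')$ and $e_0=0$.*

The incoming error $e_0$ is not amplified, and the hypotheses involve only the sampled next states. Uniformity in $w$ is necessary because RECAP computes $w_{h+1}$ from those same states.

## 6 Sample Complexity Proof Sketch

We describe the main steps here. The appendices contain the full proofs.

### 6.1 Where Least Squares Arguments Break Down

The normalized target $V^\star_{h+1}(s')/V^\star_h(s)$ has second moment at most $\kappa$, but its range can be exponential in $H$. Bernstein's inequality pays for this range. Chebyshev's inequality cannot support a union bound over $e^{\widetilde O(d)}$ candidate value functions. Catoni estimation avoids both problems.

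There is also a covering problem. A Euclidean cover of the parameters at resolution $v_{\min}$ has log-size of order $dH\log\kappa$, which for constant $\nu$ would turn $H^3$ into $H^4$. We instead cover in a seminorm determined by at most $d$ of the sampled states. The states that this seminorm fails to control do not appear in the sample, and Assumption 1 then bounds the value that they can carry.

### 6.2 From Uncertainty to Scale

For the analysis, define a *virtual policy* $\widetilde\pi$ by backward induction. It follows $\widehat\pi_h$ at states that are not open. At open states it maximizes $Q_h^{\widetilde\pi}(s,\cdot)$, and there we extend the guide by $U_h(s)=V_h^{\widetilde\pi}(s)$. A batch that finishes has met no open state, so it evaluates $\widetilde\pi$. Call layer $h$ *accurate* if
$$|\langle\phi(s,a),\widehat\theta_h\rangle-Q_h^{\widetilde\pi}(s,a)|\le\xi\|\phi(s,a)\|_{\Lambda_h^{-1}}\quad\text{for all }s,a.$$

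**Lemma 6.1.** *If layers $h,\dots,H$ are accurate, then for all $t\in\{h,\dots,H\}$ and all $s$:*

1. *$(1-\xi)U_t(s)\le V_t^{\widetilde\pi}(s)\le(1+\xi)U_t(s)$;*
2. *$V_t^{\widetilde\pi}(s)\ge(1-2\xi)^{H+1-t}V_t^\star(s)\ge\frac34V_t^\star(s)$;*
3. *if $s$ is not certified, then $V_t^\star(s)\le2b_t(s)$. In particular, null states have $V_t^\star(s)=0$.*

Part 3 breaks the circularity described in the introduction. The scale $2b_t(s)$ is large enough to bound the noise of a rollout. It is also small enough that inserting $s$ multiplies $\det\Lambda_t$ by $5/4$.

**Lemma 6.2.** *Assume $Q^\pi$-realizability and Assumption 1. For any adaptive sequence of requests to Insert open states, SCOUT performs at most $HN$ insertions and $O(\kappa N^3H^4D_0/\xi^2)$ simulator calls in total. With probability at least $1-\delta$, all layers are accurate initially and after every completed Refit.*

### 6.3 Proving the Sample Complexity Bound

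Lemmas 6.1 and 6.2 calibrate every layer, at a cost that does not depend on the number of states in $S_h$. Proposition 5 then adds relative error $\epsilon/(2H)$ per layer. At the initial state, $w_1$ is within $\epsilon/2$ of both $\theta_1^\star$ and $\theta_1^\pi$, which gives Theorem 1.

## 7 Conclusion

With resets, the cost of learning a rare goal in a linear MDP is governed by the one-step relative variance of the optimal value. For small $\epsilon$, this cost is $\widetilde\Theta(\nu d^2H^3/\epsilon^2)$.

Three questions remain. We have not optimized the additive term in Theorem 1, and do not know whether it can be removed. Under $Q^\pi$-realizability, our bound is polynomial but does not match the lower bound in $d$ and $H$. Finally, our algorithms need an upper bound on $\nu$ as input.

## A Technical Results

### A.1 Catoni Estimation under Perturbations

**Proof of Lemma 3.3.** We have $e^{\psi(x)}\le1+x+x^2$ for all real $x$. For $z=\mu+6\tau\sqrt{D/n}$, this gives
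$$\mathbb Ee^{\psi(\alpha(X_i-z))}\le1-\frac{6D}n+\frac Dn+\frac{36D^2}{n^2}\le e^{-4D/n}.$$
By Markov's inequality, $\sum_i\psi(\alpha(X_i-z))\le-3D$ with probability at least $1-e^{-D}$. Since $\psi$ is nondecreasing and $|\psi|\le1$, on this event
$$\sum_i\psi(\alpha(X_i'-z-\eta))\le-3D+2D<0.$$
Every root for $X'$ is therefore below $z+\eta$. The other tail is symmetric. ∎

### A.2 Guided Rollouts

**Lemma A.1.** *Let $Y$ be the return of Rollout$(h,s,a)$, run with a policy $\pi$ and a nonnegative guide $U$ defined at all states, where $U_{H+1}=\mathbf 1_G$. Then $\mathbb EY\le Q_h^\pi(s,a)$. Suppose also that, for all $t>h$,*
$$(1-\xi)U_t\le V_t^\pi\le(1+\xi)U_t\quad\text{and}\quad V_t^\pi\ge V_t^\star/2.$$
*Then $\mathbb EY=Q_h^\pi(s,a)$ and $\mathbb EY^2\le9V_h^\star(s)^2$.*

**Proof.** At layer $H$, the return is an average of copies of $\mathbf 1_G(s')$. At an earlier layer, its conditional mean given the $m$ draws is $\frac1m\sum_{j:U(s^j)>0}\mathbb EY^j$, where $Y^j$ is a rollout from $s^j$. Both claims about the mean follow by backward induction. For equality, note that $U_t=0$ implies $V_t^\pi=0$.

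Let $\Gamma=\big(\frac{1+\xi}{1-\xi}\big)^2(1+\frac1H)$. We show by backward induction that, for $t>h$, a rollout from $(t,s,\pi_t(s))$ has second moment at most $\Gamma^{H+1-t}U_t(s)^2$.

Fix $t\ge h$. Either $t=H$ and $Y=\bar U$, or the claim holds at $t+1$. In both cases, a rollout from any $(t,s,a)$ satisfies
$$\mathbb EY^2\le\Gamma^{H-t}\,\mathbb E\bar U^2\le\frac{\Gamma^{H-t}}{(1-\xi)^2}\Big(Q_t^\pi(s,a)^2+\frac{\kappa V_t^\star(s)^2}m\Big).\tag{A.1}$$
The second inequality uses $U_{t+1}\le V^\pi_{t+1}/(1-\xi)$, independence of the draws, and $0\le V^\pi_{t+1}\le V^\star_{t+1}$.

If $t>h$ and $a=\pi_t(s)$, the last factor in (A.1) is at most $(1+\frac1H)V_t^\pi(s)^2\le(1+\frac1H)(1+\xi)^2U_t(s)^2$. This closes the induction. At $t=h$, (A.1) gives $\mathbb EY^2\le\Gamma^HV_h^\star(s)^2$, and $\Gamma^H\le e^{5\xi H+1}\le9$. ∎

### A.3 Proof of Proposition 5

Put
$$\rho=\frac\epsilon{2H},\qquad R=\sqrt{\frac{\kappa nH}\delta},\qquad\eta=\frac\rho{200dR}.$$
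We first take $h<H$, and abbreviate $\|\cdot\|_{h+1,s}$ to $\|\cdot\|_s$.

**A compressed family of functions.** For $I\subseteq[n]$ with $|I|\le d$, let
$$\|u\|_I=\max_{i\in I}\|u\|_{s_i'},\qquad K_I=\{s:\|u\|_s\le d\|u\|_I\text{ for all }u\in\mathbb R^d\}.$$
Choose an $(\eta/d)$-net $\mathcal N_I$ of the unit ball of $\|\cdot\|_I$, depending only on $(s_i')_{i\in I}$. The volume bound, applied modulo the kernel of this seminorm, allows $|\mathcal N_I|\le(3d/\eta)^d$. For $u,u'\in\mathcal N_I$, define
$$K=\{s\in K_I:\|u\|_s\le e_0+\eta,\ \|u'\|_s\le e_0+\eta\},$$
$$f=V_{\theta^\star_{h+1}+u}\mathbf 1_K+V^\star_{h+1}\mathbf 1_{K^c}.$$
At every state,
$$|f-V^\star_{h+1}|\le(e_0+\eta)V^\star_{h+1}\le\epsilon V^\star_{h+1}.\tag{A.2}$$
In particular, $f$ is bounded and $P_hf=\langle\phi,\theta_f\rangle$.

Finally, let $\mathcal X_0\subseteq\mathcal X$ be an $\eta$-net in $\|\cdot\|_{\Sigma^\dagger}$ of size at most $(4d/\eta)^d$. There are at most $W=(n+1)^d(4d/\eta)^{3d}$ tuples $(I,u,u',x_0)$ with $x_0\in\mathcal X_0$. Since $\log W=O(d\log(2c\kappa dH/(\epsilon\delta)))$, a large enough $c$ ensures $3We^{-D}\le\delta/H$.

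**Concentration on the family.** Fix $I$, condition on the transitions indexed by $I$, and fix the rest of the tuple. For a fresh transition $(s,a,s')$ from the design, with normalized feature $x$, consider
$$Z=x_0^\top\Sigma^\dagger x\,\big(f(s')/\sigma(s)-\langle x,\bar\theta\rangle\big).$$
Its mean is $\langle x_0,\theta_f-\bar\theta\rangle$. By (A.2), Assumption 1 and calibration, the bracket has conditional $L^2$ norm at most
$$\epsilon\sqrt\kappa+\sqrt\nu+\gamma\le3\sqrt\nu+\epsilon .$$
Also $\mathbb E(x_0^\top\Sigma^\dagger x)^2\le2d$, so $\mathbb EZ^2\le\tau^2$.

Let $Z_i$ be the value of $Z$ on the $i$-th transition. Replacing the entries indexed by $I$ with fresh copies gives an i.i.d. sequence, and $|I|\le D$. Lemma 3.3 therefore shows that, except with probability $2e^{-D}$,
$$|\mathsf{cat}_{\tau,D}(X')-\langle x_0,\theta_f-\bar\theta\rangle|\le6\tau\sqrt{D/n}+\max_i|X_i'-Z_i|\quad\text{for all }X'.\tag{A.3}$$

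Let $q(s,a)=P_h(K^c|s,a)$, and let $\bar q$ be its mean under the design. At least $n/2$ transitions lie outside $I$. If $\bar q>2D/n$, they all land in $K$ with probability at most $e^{-D}$. Except with that probability,
$$S'\subseteq K\ \Longrightarrow\ \bar q\le2D/n.\tag{A.4}$$

Markov's inequality gives $\max_iV^\star_{h+1}(s_i')/\sigma_i\le R$ except with probability $\delta/H$. We work on the event that this bound holds and that (A.3) and (A.4) hold for all tuples. This event has probability at least $1-2\delta/H$.

**Approximating a given pair $(w,\pi)$.** Consider the vectors $\phi(s_i',a)/V^\star_{h+1}(s_i')$ with nonzero denominator. Choose among them a basis of their span with maximal volume. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis. If $I$ collects the sample indices of the basis vectors, then $|I|\le d$ and $S'\subseteq K_I$.

Both $w-\theta^\star_{h+1}$ and $w-\theta^\pi_{h+1}$ lie in the unit ball of $\|\cdot\|_I$. Let $u$ and $u'$ be their respective net points. At each $s\in K_I$, both approximation errors are at most $\eta$ in $\|\cdot\|_s$. It follows that $S'\subseteq K$, and that on $K$
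$$|f-V_w|\le\eta V^\star_{h+1},\qquad|V_w-V^\pi_{h+1}|\le(e_0+2\eta)V^\star_{h+1}.$$
The second bound uses that $\pi_{h+1}$ is greedy for $w$. With $g=V^\star_{h+1}\mathbf 1_{K^c}$, we obtain at every state
$$|f-V^\pi_{h+1}|\le(e_0+3\eta)V^\star_{h+1}+g.\tag{A.5}$$

**The linear summary.** Let $x\in\mathcal X$ have net point $x_0$. We have $|f(s_i')|/\sigma_i\le2R$ and $|\langle x_i,\bar\theta\rangle|\le2$. The data defining $C(x)$ therefore differ from the $Z_i$ by at most
$$2d\cdot\eta R+\eta\sqrt{2d}\,(2R+2)\le8dR\eta .$$
By (A.2) and calibration, $\|\theta_f-\bar\theta\|_\Sigma\le2$, so $|\langle x-x_0,\theta_f-\bar\theta\rangle|\le2\eta$. Hence (A.3) gives
$$|C(x)-\langle x,\theta_f-\bar\theta\rangle|\le\zeta:=6\tau\sqrt{D/n}+10dR\eta\quad\text{for all }x\in\mathcal X.$$
The minimum in (4.1) is thus at most $\zeta$, and $|\langle x,w'-\theta_f\rangle|\le2\zeta$ on $\mathcal X$. Since $\sigma\le3V_h^\star$,
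$$\|w'-\theta_f\|_{h,S}\le6\zeta.\tag{A.6}$$

**The value outside $K$.** By Cauchy–Schwarz and Assumption 1,
$$P_hg=Q_h^\star\,q+\mathbb E\big[(V^\star_{h+1}(s')-Q_h^\star)\mathbf 1_{K^c}(s')\big]\le V_h^\star\,(q+\sqrt{\nu q}).$$
For $x\in\mathcal X$, let $\tilde x$ be a fresh draw from the design. Then $|x^\top\Sigma^\dagger\tilde x|\le2d$ and $\mathbb E(x^\top\Sigma^\dagger\tilde x)^2\le2d$, so
$$0\le\langle x,\theta_g\rangle=\mathbb E\big[x^\top\Sigma^\dagger\tilde x\,\langle\tilde x,\theta_g\rangle\big]\le2d\bar q+\sqrt{2d\nu\bar q}.$$
Writing $\chi=dD/n$ and using (A.4),
$$\|\theta_g\|_{h,S}\le12\chi+6\sqrt{\nu\chi}.\tag{A.7}$$

**Concluding the proof.** Apply $P_h$ to (A.2) and (A.5), and use $P_hV^\star_{h+1}\le V_h^\star$. Together with (A.6) and (A.7), this bounds both errors in the statement by $e_0$ plus
$$3\eta+6\zeta+12\chi+6\sqrt{\nu\chi}\ \le\ 210\sqrt{(\nu+\epsilon^2)\chi}+12\chi+63dR\eta .$$
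Our choice of $n$ gives $\chi\le4\cdot10^{-6}\rho^2/(\nu+\epsilon^2)$. Also $\rho\le\nu$, because $\nu\ge1/H$. The right side is therefore at most $(0.42+0.001+0.315)\rho\le\rho$.

For $h=H$, take $I=\emptyset$, $K=\mathcal S$ and $f=\mathbf 1_G$. Then $P_Hf=Q_H^\star=Q_H^\pi$, and (A.6) gives the claim. ∎

## B Sample Complexity Analysis

### B.1 SCOUT Is Correct

**Proof of Lemma 6.1.** We use backward induction, noting that parts 1 and 2 hold at layer $H+1$. Part 2 at layer $t+1$ gives
$$Q_t^{\widetilde\pi}\ge(1-2\xi)^{H-t}Q_t^\star\ge\tfrac34Q_t^\star.\tag{B.1}$$
Accuracy then gives $V_t^\star(s)\le\frac43(\widehat V_t(s)+\xi b_t(s))$. If $s$ is not certified, this is at most $2b_t(s)$. If $s$ is null, then $V_t^\star(s)<v_{\min}$, so $V_t^\star(s)=0$ by (3.1). This proves part 3, and also parts 1 and 2 at null states.

At open states, parts 1 and 2 follow from the definitions and (B.1).

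At a certified state, every action value is estimated within $\xi\widehat V_t(s)=\xi U_t(s)$. This proves part 1. It also gives
$$V_t^{\widetilde\pi}(s)\ge\frac{1-\xi}{1+\xi}\max_aQ_t^{\widetilde\pi}(s,a)\ge(1-2\xi)\max_aQ_t^{\widetilde\pi}(s,a),$$
and part 2 follows from (B.1). ∎

**Proof of Lemma 6.2.** *Counting calls.* Each insertion at layer $h$ has $\sigma\ge v_{\min}$ and multiplies $\det\Lambda_h$ by $5/4$. Let $\ell=\log(1/(\lambda v_{\min}^2))$. After $k$ insertions at that layer, comparing the determinant with the trace gives
$$(5/4)^k\le(1+e^\ell k/d)^d.$$
With $x=k/d$, this implies $x/5\le\ell+\log(1+x)\le\ell+x/10+3/2$. Hence $k\le N$, deterministically.

There are thus at most $HN$ Refits, each with at most $HN$ batches. A batch makes at most $MmH$ calls, which gives the stated count.

*Accuracy.* Call a batch for $(s,a,\sigma)\in\mathcal C_h$ *bad* if it finishes with
$$|y-Q_h^{\widetilde\pi}(s,a)/\sigma|>\xi/(2\sqrt N).$$
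Here $Q_h^{\widetilde\pi}$ depends only on layers above $h$, which the current Refit has already updated. We claim that two invariants hold until the first bad batch:

- every stored triple has $\sigma\ge V_h^\star(s)$;
- every layer updated by the most recent Refit is accurate.

For the second, let $X$ have rows $\phi(s,a)^\top/\sigma$, and let $r$ be the vector of batch errors. Then
$$\|\widehat\theta_h-\theta_h^{\widetilde\pi}\|_{\Lambda_h}=\|X^\top r-\lambda\theta_h^{\widetilde\pi}\|_{\Lambda_h^{-1}}\le\|r\|_2+\sqrt\lambda B\le\xi.$$
Accuracy follows by Cauchy–Schwarz. The same calculation with empty lists shows that all layers are accurate initially.

For the first invariant, a state is inserted at layer $t$ either between Refits or after the current Refit has updated layers $t,\dots,H$. In both cases, Lemma 6.1(3) applies.

Now condition on the history before a batch, and suppose no earlier batch was bad. Couple the batch with $M$ independent rollouts that use $\widetilde\pi$ and the extended guide. The two coincide unless the real batch is abandoned. By Lemmas 6.1 and A.1, the virtual returns divided by $\sigma$ have mean $Q_h^{\widetilde\pi}(s,a)/\sigma$ and variance at most $9$.

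Since $18\sqrt{D_0/M}\le\xi/(2\sqrt N)$, Lemma 3.3 shows that this batch is bad with probability at most $2e^{-D_0}$. A union bound over $H^2N^2$ batches finishes the proof. ∎

### B.2 Proof of Theorem 1

**Calibration.** Work on the event of Lemma 6.2. When $\sigma_h$ is recorded, all layers are accurate and no state of $S_h$ is open. Null states have $\sigma_h=V_h^\star=0$. At certified states, Lemma 6.1 gives $\frac23V_h^\star\le U_h\le\frac87V_h^\star$, and
$$|\langle\phi(s,a),\bar\theta_h\rangle-Q_h^\star(s,a)|\le\xi U_h(s)+2\xi HV_h^\star(s)\le\gamma V_h^\star(s).$$
Every recorded triple is therefore calibrated. In particular, for $h<H$ the targets in the backward pass equal $V_{w_{h+1}}(s_i')$.

**Propagating the error.** Whether layer $h$ is calibrated is determined before its $n$ transitions are drawn. We may thus apply Proposition 5 conditionally on that history, with $e_0=(H-h)\epsilon/(2H)$. With probability at least $1-3\delta$, all layers are calibrated and all these applications succeed.

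Let $\pi$ be the output policy. Backward induction gives
$$\max\big\{\|w_h-\theta_h^\star\|_{h,S_h},\ \|w_h-\theta_h^\pi\|_{h,S_h}\big\}\le\frac{(H+1-h)\epsilon}{2H}.$$
At a layer with no positive scale, both seminorms vanish and there is nothing to prove. If $V_1^\star>0$, the case $h=1$ yields
$$V_1^\pi\ge\max_a\langle\phi(s_1,a),w_1\rangle-\tfrac\epsilon2V_1^\star\ge(1-\epsilon)V_1^\star.$$
If $V_1^\star=0$, the claim is trivial.

**Counting calls.** The designs use $nH=\widetilde O(\nu d^2H^3/\epsilon^2+d^2H^3)$ calls. Since $H\log\kappa\ge\log2$, we have $N=\widetilde O(dH\log\kappa)$. By Lemma 6.2, SCOUT uses $\widetilde O(d^3H^9\kappa\log^3\kappa/\gamma^2)$ calls.

The factor $\kappa\log^3\kappa/\gamma^2$ is at most $2\nu^2$ when $\nu\le1$, and is $\widetilde O(\nu)$ when $\nu\ge1$. Finally, $d^2H^3\le\nu d^3H^9$. ∎

### B.3 Proof of Theorem 4

There are at most $HN+1$ rounds of test rollouts. In a given round, let $q$ be the conditional probability that one rollout draws an open state. If $q>\epsilon^2/36$, the round ends with an output with probability at most $e^{-qT}\le\delta/(HN+1)$. By Lemma 6.2, with probability at least $1-2\delta$, the final round has $q\le\epsilon^2/36$ and all layers are accurate.

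Let $Y$ and $Y'$ be fresh rollouts from $(1,s_1,\widehat\pi_1(s_1))$ that use the extended guide, with policies $\widetilde\pi$ and $\widehat\pi$ respectively. Couple them so that they agree on the event $E$ that no open state is drawn. Since $s_1$ is not open, Lemmas A.1 and 6.1 give
$$V_1^{\widehat\pi}\ge\mathbb EY'\ge\mathbb E[Y\mathbf 1_E]\ge V_1^{\widetilde\pi}-\sqrt{q\,\mathbb EY^2}\ge\Big(1-\frac\epsilon4-\frac\epsilon2\Big)V_1^\star.$$

Lemma 6.2 with $\xi=\epsilon/(8H)$ bounds the calls made in Refits by $\widetilde O(\nu d^3H^9/\epsilon^2)$. The tests make at most $(HN+1)TmH$ further calls, which is within the same bound. ∎

## C Lower Bounds

### C.1 Proof of Theorem 2

We apply Assouad's method to a hypercube of instances, as is standard for linear bandits.

**The instances.** Let $k=d-2$, $p=2/(2+\nu)$ and $\Delta=20\epsilon/H\le1/(4H)$. There are two states, *alive* and *dead*. The process starts alive, dead is absorbing, and the goal is to end alive. Actions are $a\in\{\pm1\}^k$. For $z\in\{\pm1\}^{H\times k}$, the survival probability at layer $h$ is
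$$q_h(a)=p\,(1+\Delta\langle a,z_h\rangle/k).$$
This is a linear MDP with
$$\phi(\text{alive},a)=(1,a/\sqrt k,0)/\sqrt2,\qquad\phi(\text{dead},a)=(0,0,1),$$
$$\mu_h(\text{alive})=\sqrt2p\,(1,\Delta z_h/\sqrt k,0),\qquad\mu_h(\text{dead})=(\sqrt2,0,1)-\mu_h(\text{alive}).$$
The normalization holds because $\||\mu_h|(\mathcal S)\|_2^2=3+8p^2\Delta^2\le d$.

Since $(1-p)/p=\nu/2\ge1/(2H)$, we have $|q_h(a)-p|\le\frac12\min\{p,1-p\}$. Therefore
$$\tfrac12p(1-p)\le q_h(a)(1-q_h(a))\le\tfrac32p(1-p).$$
As $\max_aq_h(a)\ge p$, the relative variance is at most $\frac32(1-p)/p\le\nu$. So Assumption 1 holds.

**Good policies reveal $z$.** Let $r_h$ be the expected fraction of coordinates on which the action of $\pi_h(\text{alive})$ differs from $z_h$. Put $\bar r=\frac1H\sum_hr_h$. Then
$$\frac{V_1^\pi}{V_1^\star}=\prod_{h=1}^H\Big(1-\frac{2\Delta r_h}{1+\Delta}\Big)\le e^{-\Delta H\bar r}=e^{-20\epsilon\bar r}.$$
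Since $1-\epsilon\ge e^{-2\epsilon}$, a successful policy has $\bar r\le1/10$. The algorithm therefore has $\mathbb E\bar r\le1/5$ on every instance.

**Information.** Suppose the algorithm makes at most $n$ calls. Let $\mathbb P_z$ be the law of its transcript, and let $z^{hj}$ be $z$ with coordinate $(h,j)$ flipped. Averages below are uniform over $z$, $h$ and $j$. The two-point testing bound gives
$$\tfrac15\ge\operatorname{avg}\mathbb E_z\bar r\ge\tfrac12\big(1-\operatorname{avg}\mathrm{TV}(\mathbb P_z,\mathbb P_{z^{hj}})\big),$$
so the average total variation distance is at least $3/5$.

Only calls at layer $h$ distinguish $z$ from $z^{hj}$. Bounding the KL divergence by the $\chi^2$ divergence, each such call contributes at most
$$\frac{(2p\Delta/k)^2}{p(1-p)/2}=\frac{16\Delta^2}{\nu k^2}.$$
By the chain rule, the average KL divergence is at most $16\Delta^2n/(\nu k^2H)$. Pinsker's and Jensen's inequalities give $9/25\le8\Delta^2n/(\nu k^2H)$. Hence $n\ge10^{-4}\nu k^2H^3/\epsilon^2$. ∎

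### C.2 Proof of Proposition 3

Use the same two states, with two actions and one-hot features. At layers $1,\dots,H-1$, both actions survive with probability $1/\kappa$. At layer $H$, one unknown action survives surely and the other surely does not. The relative variance at the alive state is $\nu$ before layer $H$, and zero at layer $H$.

For $\epsilon<1/2$, no policy is successful on both instances. Success probability $9/10$ on both therefore requires their transcripts to be at total variation distance at least $4/5$. The transcripts can be coupled to agree until some episode reaches layer $H$ alive. Over $K$ episodes, this has probability at most $K\kappa^{-(H-1)}$. Thus $K\ge\frac45\kappa^{H-1}$. ∎
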